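# Approximation Schemes and Sharp Hardness Thresholds for Nonlinear Matrix Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a nonlinear matrix decomposition (NMD) $X\approx|WH|^{.p}$ of fixed rank $r$ can be computed to near global optimality, with no model for the data. This family contains the modulus model ($p=1$) and the component-wise square factorization ($p=2$). For the Frobenius and $\ell_1$ losses, the complexity changes exactly at these two exponents. For $p\ge2$, we give a deterministic polynomial-time $(1+\varepsilon)$-approximation. For $1\le p<2$, the same accuracy is reached in time quasi-polynomial in the dimensions and the largest entry, and in polynomial time when the nonzero entries have bounded ratios. On unrestricted inputs, however, even an exponential factor is NP-hard for $r\ge8$. For $p<1$ and $r\ge12$, every polynomial factor is NP-hard on polynomially bounded entries. For the Kullback–Leibler divergence and $r\ge8$, every constant factor is NP-hard for every $p$.

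## 1. Introduction

Low-rank matrix approximations owe much of their success to the singular value decomposition, which provides an optimal least-squares solution for every input. Nonlinear matrix decompositions (NMDs) [1] replace the model $X\approx WH$ with $X\approx f(WH)$, where $W\in\mathbb R^{m\times r}$, $H\in\mathbb R^{r\times n}$ and $f$ acts entrywise. They are more expressive, but come with no comparable guarantee.

Awari, Gillis and Vandaele [2] designed an ADMM algorithm for four nonlinearities and three losses. It stalls on their Gaussian instances for the two nonlinearities that erase signs: the component-wise square factorization (CSF), $f(t)=t^2$, and their new modulus model, $f(t)=|t|$. This paper asks what any efficient algorithm can achieve for such models.

Fix a rank $r$ and a rational $p>0$. Given $X\in\{0,1,\dots,\Delta\}^{m\times n}$, with $\Delta\ge1$, let
$$F(T)=\sum_{i,j}d\big(X_{ij},|T_{ij}|^p\big),\qquad \mathrm{OPT}=\inf_{\operatorname{rank}T\le r}F(T).$$
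The loss $d(x,y)$ is $(x-y)^2$ (Frobenius), $|x-y|$ ($\ell_1$), or $x\log(x/y)-x+y$ (Kullback–Leibler, KL). Rational data reduce to integer data by scaling.

An *$\alpha$-approximation algorithm* receives $X$ and a tolerance $\tau\in\{\frac12,\frac13,\dots\}$, and returns rational factors with
$$F(WH)\le\alpha\,\mathrm{OPT}+\tau .$$
The tolerance is needed because exact factors may be irrational. *Polynomial time* means polynomial in $mn$, $\log\Delta$ and $\log(1/\tau)$. *Quasi-polynomial time* means $\exp(\log^{O(1)}Q)$, where $Q=mn\Delta/\tau$.

**Contributions.** Table 1 summarizes the results. They are governed by the effective exponent
$$\kappa=p\quad\text{(Frobenius, }\ell_1),\qquad \kappa=p/2\quad\text{(KL)}.$$
In particular, for every $r\ge8$ and unless P = NP, *a polynomial-time approximation scheme exists if and only if $p\ge2$ and the loss is not KL.*

*Table 1. Approximability at fixed rank. A star marks hardness that holds for $\Delta\le(mn)^{O(1)}$, and $c$ is any constant. The algorithms work for every $r$. Hardness holds for $r\ge8$, or $r\ge12$ when $\kappa<1$.*

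| Loss | Exponent | Achievable factor | NP-hard factor |
|---|---|---|---|
| Frobenius, $\ell_1$ | $\kappa\ge2$ (CSF) | $1+\varepsilon$, polynomial time | |
| | $1\le\kappa<2$ (modulus) | $1+\varepsilon$, quasi-polynomial time; polynomial time for bounded range | $2^{(mn)^c}$ |
| | $\kappa<1$ | | $(mn)^c$ ★ |
| KL | $\kappa\ge2$ | $O(\log Q)$, polynomial time | $c$ ★ and $(mn)^c$ |
| | $1\le\kappa<2$ (CSF) | $O(\log Q)$, quasi-polynomial time | $c$ ★ and $2^{(mn)^c}$ |
| | $\kappa<1$ (modulus) | | $(mn)^c$ ★ |

Here $X$ has *bounded range* if its nonzero entries are within a fixed factor $\Gamma$ of each other. For example, 8-bit images have $\Gamma=255$.

**Outline.** Section 2 reviews earlier work, and Section 3 explains the questions addressed. Section 4 presents the algorithms, and Section 5 the hardness results. The three lemmas are proved in the supplementary material.

## 2. Background on NMDs

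CSF is used for probabilistic circuits [3] and for compressing nonnegative data [4]. Its exact version defines the square-root rank [5]. The practical algorithms, coordinate descent [4] and ADMM [2], have no global guarantee.

The closest work is that of Gillis, Saha, Sicilia and Vandaele [6], who treat integer exponents $p\ge1$. They prove that the exact problem is strongly NP-hard when $r$ is part of the input, and polynomial when $r$ is fixed. They also prove that minimizing the Frobenius loss exactly is strongly NP-hard for $r=2$. These conclusions are the same for every $p$. To our knowledge, neither a relative-error algorithm nor a hardness of approximation result was known for these models.

For linear models, approximation schemes for entrywise losses appear in [7]. We borrow from [8] the idea of treating a small sketch of the optimal factors as the unknown of a polynomial system. We also use sensitivity sampling [9], as is done in active regression [10]. For regression through a general Lipschitz nonlinearity, the sampling guarantees of [11] contain an additive term proportional to the size of the signal, so they do not give relative error.

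The modulus model turns out to be related to covering points by two slabs. Lemma 2(iii) adapts the coreset of Edwards and Varadarajan [12] and the peeling argument of Varadarajan and Xiao [13]. The exponential gadget of Section 5 is inspired by Har-Peled's proof that two slabs have no small coreset in general [14]. Not-all-equal satisfiability and signed identity blocks also appear in the reductions of [6], where the rank grows with the instance.

## 3. Motivations

Three questions motivate this work.

a) The failures of ADMM are attributed in [2] to the combinatorial search for the signs of $WH$. The exact algorithm of [6] finds these signs at fixed rank, but real data are never exactly decomposable. Can the search be carried out under arbitrary noise?

b) A comparison of the modulus model with CSF is proposed in [2]. Their exact versions are equivalent, by squaring $X$. We show that their approximate versions are not: one has a polynomial-time approximation scheme, while the other cannot be approximated within an exponential factor.

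c) In the ADMM framework, a change of loss affects only a scalar subproblem. We show that it can nevertheless change the global complexity.

## 4. Approximation schemes for NMD

Until Section 4.4, let $p\ge1$ and $d(x,y)=|x-y|^q$ with $q\in\{1,2\}$. We write $w_i$ for the rows of $W$, $h_j$ for the columns of $H$, and $[m]=\{1,\dots,m\}$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed parameters $r,p,\varepsilon,\Gamma$.

### 4.1. Sampling the rows of $W$

Define
$$\varphi_{ij}(t)=d(X_{ij},|t|^p),\qquad \psi(t,t')=\big||t|^p-|t'|^p\big|^q,\qquad \mu=\max(|t|,|t'|).$$
For $\varphi=\varphi_{ij}$ and $0<\eta\le1$, the triangle and Young inequalities give
$$\psi\le2\varphi(t)+2\varphi(t'),\qquad \varphi(t)\le2\varphi(t')+2\psi,\qquad |\varphi(t)-\varphi(t')|\le\eta\varphi(t')+\tfrac2\eta\psi. \tag{1}$$

We also need a majorant $\psi^+$. By default, $\psi^+=\psi$. In the bounded-range case, let $x_0$ be the smallest positive entry of $X$, and call $(t,t')$ *central* if $x_0/2\le\mu^p\le2\Gamma x_0$. We then set $\psi^+=\psi$ at central pairs, and $\psi^+=\mu^{pq}$ elsewhere. At a noncentral pair, $|X_{ij}-\mu^p|\ge\mu^p/2$. Hence both definitions satisfy
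$$\psi\le\psi^+\le4\varphi(t)+4\varphi(t'). \tag{2}$$

With the convention $0/0=0$, the *sensitivities* of $W$ and their total are
$$\sigma_i=\sup_{h,h'\in\mathbb R^r}\frac{\psi(w_i\cdot h,\,w_i\cdot h')}{\sum_l\psi^+(w_l\cdot h,\,w_l\cdot h')},\qquad \mathfrak S(W)=\sum_i\sigma_i .$$
When the total is small, a few rows of $W$ suffice to fit all the columns.

**Lemma 1 (Sampling).** *There is a constant $C=C(r,p)$ with the following property. Let $0<\eta\le1$ and $s\ge C(1+\mathfrak S(W))^2/\eta^4$. For every $H$, there are indices $i_1,\dots,i_s\in[m]$ and weights $\omega_1,\dots,\omega_s\in[m]$ such that, for all $\xi\ge0$, every $\hat H$ satisfying*
$$\sum_k\omega_k\varphi_{i_kj}(w_{i_k}\cdot\hat h_j)\le\sum_k\omega_k\varphi_{i_kj}(w_{i_k}\cdot h_j)+\xi\quad\text{for all }j$$
*also satisfies $F(W\hat H)\le(1+6\eta)F(WH)+ns\xi$.*

The proof is in Supplementary S1.

### 4.2. Bounding the sensitivities

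Let $a=t-t'$ and $b=t+t'$. Then $\big||t|-|t'|\big|=\min(|a|,|b|)$ and $\mu=(|a|+|b|)/2$, so
$$\psi^{1/q}\asymp\min(|a|,|b|)\,\mu^{p-1}\asymp|ab|\,\mu^{p-2}. \tag{3}$$
This formula explains the two thresholds. For $p\ge2$, the right-hand side is comparable to a positive power of a polynomial. For $p\ge1$, the middle expression is still monotone in $|a|$ and $|b|$.

**Lemma 2 (Total sensitivity).**

1. *If $p\ge2$, then $\mathfrak S(W)=O(1)$ for every real $W$.*
2. *If $1\le p<2$ and $\psi^+$ is the bounded-range majorant, then $\mathfrak S(W)=O(1)$ for every real $W$.*
3. *If $p\ge1$, $\psi^+=\psi$, and the rows of $W$ are, up to a common scaling, integer vectors of norm at most $U\ge2$, then $\mathfrak S(W)=O(\log^rU\,\log 2m)$.*

We refer to these parts as (i)–(iii). They are proved in Supplementary S2.

### 4.3. Searching for the sampled rows

The sampled rows of the optimal $W$ are unknown. Since OPT can be exponentially smaller than the entries of $X$, a grid search for them is not polynomial. Algorithm 1 instead applies Lemma 1 to both factors. Every entry of the solution then becomes a function, of bounded algebraic complexity, of finitely many real parameters $\theta$.

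> **Algorithm 1: Approximation scheme for NMD**
>
> **Input:** $X$, $\tau$, and constants $s$, $\eta$. **Output:** rational factors $W,H$.
>
> For all $(i_k,\omega_k)_{k\le s}\in[m]^{2s}$ and $(j_k,\omega'_k)_{k\le s}\in[n]^{2s}$:
>
> 1. For $\theta=(\theta_1,\dots,\theta_s)\in(\mathbb R^r)^s$, define
> $$h_j(\theta)=\arg\min_h\sum_k\omega_k\varphi_{i_kj}(\theta_k\cdot h),\qquad w_i(\theta)=\arg\min_w\sum_k\omega'_k\varphi_{ij_k}(w\cdot h_{j_k}(\theta)),$$
> and $e_{ij}(\theta)=\varphi_{ij}(w_i(\theta)\cdot h_j(\theta))$.
> 2. Let $\lambda$ range over the values $\frac{\tau}{2mn}(1+\eta)^l$, $l=0,1,\dots$, up to the first one above $2mn\Delta^q$. Compute a point $\theta$ for each realizable pattern of truth values of the conditions $e_{ij}(\theta)\le\lambda$.
> 3. At each of these points, round the factors to rationals and evaluate the loss.
>
> Return the best factors found.

The minima in Step 1 exist, because each objective is coercive in a linear image of its variable. Ties are broken by smallest Euclidean norm, and then lexicographically.

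**Computational cost.** We use two standard facts [15]. First, first-order formulas over the reals admit quantifier elimination. Second, given rational polynomials of bounded degree in a fixed number of variables, one can compute in polynomial time an algebraic point, of bounded degree and polynomial bit size, in every realizable sign condition.

For constant $s$, the functions in Step 1 are defined by formulas of constant size whose coefficients are weights and entries of $X$. Each condition in Step 2 is therefore a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in $sr$ variables. There are polynomially many conditions, so Step 2 is polynomial. The resulting factors are also algebraic of bounded degree and polynomial bit size. We can thus round them in polynomial time while changing the loss by at most $\tau/4$, and evaluate the loss within $\tau/8$. The loop has $(mn)^{2s}$ iterations.

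**Theorem 1.** *Fix $r$, a rational $p\ge1$ and $0<\varepsilon\le1$. For the Frobenius and $\ell_1$ losses, there is a deterministic $(1+\varepsilon)$-approximation algorithm that runs*

*(a) in polynomial time, if $p\ge2$ or if $X$ has bounded range;*

*(b) in time $\exp(O(\log^{2r+3}Q))$ in all cases.*

*Proof.* Choose a rational $\eta>0$ with $(1+6\eta)^2(1+\eta)\le1+\varepsilon$. An optimal pair $(W^\star,H^\star)$ exists because $F$ is coercive, and $\mathrm{OPT}\le F(0)\le mn\Delta^q$.

(a) By Lemma 2(i) or (ii), one constant $s$ works in Lemma 1 for every real factor. Apply Lemma 1 to $(W^\star,H^\star)$ with $\xi=0$, and let $\theta^\star$ consist of the sampled rows of $W^\star$. Then
$$F(W^\star H(\theta^\star))\le(1+6\eta)\mathrm{OPT}.$$
Apply Lemma 1 again to the transpose of this factorization. It provides columns and weights for which
$$\sum_{i,j}e_{ij}(\theta^\star)\le(1+6\eta)^2\mathrm{OPT}\le2mn\Delta^q.$$
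In the corresponding iteration, Step 2 finds a point $\theta$ with the same pattern as $\theta^\star$. It satisfies $e_{ij}(\theta)\le(1+\eta)e_{ij}(\theta^\star)+\tau/(2mn)$ for all $i,j$. Its loss is at most $(1+\varepsilon)\mathrm{OPT}+\tau/2$. Rounding and selection add at most $\tau/2$.

(b) The entries of $W^\star H^\star$ are bounded by $Q^{O(1)}$. By the singular value decomposition, we may assume the same of both factors. On such factors, the loss is $Q^{O(1)}$-Lipschitz. Hence there is a grid $\mathcal G=\gamma\mathbb Z^r\cap[-B,B]^r$, with $B,1/\gamma\le Q^{O(1)}$, that contains the rows and columns of a pair $(W,H)$ of loss at most $\mathrm{OPT}+\tau/4$. By Lemma 2(iii), Lemma 1 applies to this pair with $s=O(\log^{2r+2}Q)$.

Enumerate the $s$ indices, their weights and their rows in $\mathcal G$. There are $Q^{O(s)}$ choices. For each choice, minimize the sampled loss of each column over $\mathcal G$ to get $\hat H$. Then minimize the full loss of each row over $\mathcal G$ to get $\hat W$. Return the best pair. Carry out all these minimizations within $\xi=\tau/(8mns)$. For the correct choice,
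$$F(\hat W\hat H)\le F(W\hat H)+m\xi\le(1+6\eta)(\mathrm{OPT}+\tau/4)+(ns+m)\xi.$$
The final selection adds at most $\xi$, which proves the claim. ∎

### 4.4. Handling the KL divergence

The KL divergence satisfies
$$(\sqrt x-\sqrt y)^2\le d(x,y)\le\big(5+4\log^+(x/y)\big)(\sqrt x-\sqrt y)^2. \tag{4}$$
The case $x=0$ is clear. Otherwise, let $z=\sqrt{y/x}$, so that $d/x=z^2-1-2\log z$. The lower bound is the inequality $\log z\le z-1$. For $z\ge\frac12$, the second derivative is at most 10, which gives $d/x\le5(z-1)^2$. For $z<\frac12$, we have $d/x\le\log(x/y)\le4(1-z)^2\log(x/y)$.

**Corollary 1.** *For the KL divergence, there is an $O(\log Q)$-approximation algorithm that runs in polynomial time if $p\ge4$, and in quasi-polynomial time if $p\ge2$.*

*Proof.* Take a large integer $D=Q^{O(1)}$ such that $D^{1/\kappa}$ is an integer. Apply Theorem 1 to $\lfloor D\sqrt X\rfloor$ with exponent $\kappa=p/2$, the Frobenius loss, $\varepsilon=1$ and tolerance $\frac12$. Divide the result by $D^{1/\kappa}$. We obtain a rational $T$ of rank at most $r$ with
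$$\|\sqrt X-|T|^{.\kappa}\|_F^2\le8\,\mathrm{OPT}'+11mn/D^2,$$
where $\mathrm{OPT}'$ is the minimum of the left-hand side. By (4) and by comparison with $T=0$, we have $\mathrm{OPT}'\le\min(\mathrm{OPT},mn\Delta)$. In particular, the entries of $T$ are at most $Q^{O(1)}$.

Factor $T=WH$, where $W$ is a maximum-volume basis among the columns of $T$, padded with zeros. By Cramer's rule, the entries of $H$ lie in $[-1,1]$. Add a scalar $u$ to every entry of the first column of $W$ and of the first row of $H$. Each entry of the product becomes a monic quadratic in $u$. Among $u=\gamma,2\gamma,\dots,(2mn+1)\gamma$, one value is at distance at least $\gamma/2$ from all the roots. For this value, every entry has modulus at least $\gamma^2/4$.

For a small enough $\gamma=Q^{-O(1)}$, the perturbation changes the displayed error by at most $1/D^2$. Now (4) gives a KL loss of at most $O(\log Q)(\mathrm{OPT}+mn/D^2)$. The second term is at most $\tau$ when $D$ is large enough. ∎

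## 5. Hardness of NMDs

We now allow any rational $p>0$ and all three losses. Set $q=1$ for $\ell_1$, and $q=2$ otherwise. At fixed rank, every row interacts with every column. The reduction must therefore make almost all entries insensitive to the signs that encode a solution.

### 5.1. The source problem

An instance has variables $x_v\in\{\pm1\}$ and $N$ clauses. Clause $i$ requires that the three literals $\ell_{ic}=\lambda_{ic}x_{v(i,c)}$, $c=1,2,3$, are not all equal, where $\lambda_{ic}=\pm1$. For some constant $\gamma_0\in(0,1)$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least $\gamma_0N$ clauses [16].

Introduce a new variable $x_*$, and add $N$ copies of each of the clauses $(-x_*,x_*,x_*)$, $(x_*,-x_*,x_*)$ and $(x_*,x_*,-x_*)$. Rename the number of clauses $N$, and let $\gamma=\gamma_0/4$. There are now at most $N$ variables, and yes-instances remain satisfiable. No-instances have the following stronger property.

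**(No)** For every assignment and every $\Theta\in\{\pm1\}^3$, at least $\gamma N$ clauses have $\Theta_1\ell_{i1}=\Theta_2\ell_{i2}=\Theta_3\ell_{i3}$.

Indeed, the original clauses handle constant $\Theta$, and the new clauses handle the other cases.

### 5.2. Construction of the matrix $X$

A *wire* consists of vectors $y_v,z_v\in\mathbb Q^k$, $v\in[N]$, with no zero coordinate. A superscript $\sigma=\pm1$ multiplies the last coordinate by $\sigma$. We use the three wires of Table 2, where $M\ge3$ is an integer.

*Table 2. The three wires.*

| Wire | $y_v$ | $z_v$ | $y_u^\sigma\cdot z_v^{\sigma'}$ |
|---|---|---|---|
| Exponential | $(M^v,M^{-v})$ | $(M^{-v},M^v)$ | $M^{u-v}+\sigma\sigma'M^{v-u}$ |
| Linear | $(Mv+1,1,1)$ | $(1,-Mv,1)$ | $M(u-v)+1+\sigma\sigma'$ |
| Flat | $(1,1)$ | $(1/M,1/M)$ | $(1+\sigma\sigma')/M$ |

Let $r\ge4k$. Split the first $4k$ coordinates of $\mathbb R^r$ into blocks $0,1,2,3$ of size $k$. Let $e_c$ and $e'_c$ be the first and last unit vectors of block $c$. For an assignment $x$ and large integers $\Lambda,L$, define factors $W(x),H(x)$ as follows. Unspecified coordinates are zero.

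- *Variable row $v$* has $y_v^{x_v}$ in block 0.
- *Clause row $i$* has $y_i^{\ell_{ic}}$ in block $c$, for $c=1,2,3$.
- *Occurrence column $(i,c)$* has $z_v^{x_v}$ in block 0, where $v=v(i,c)$, and $z_i^{\ell_{ic}}$ in block $c$.
- The *test rows* are $\Lambda(e_0+e_c)$ and $\Lambda(e'_0+e'_c)$, for $c=1,2,3$.
- The *test columns* are $\Lambda(e_1+e_2)$, $\Lambda(e_1+e_3)$ and $\Lambda(e'_1+e'_2+e'_3)$.
- The *anchor rows* and *anchor columns* are $L$ times the $r$ unit vectors.

Thus $m,n=\Theta(N)$, whatever the values of $M,\Lambda,L$.

Column $(i,c)$ has two *link entries*, in clause row $i$ and in variable row $v(i,c)$. Its other entries in clause and variable rows are *cross entries*. They have the form $y_u^\sigma\cdot z_v^{\sigma'}$ with $u\ne v$.

We define a nonnegative target matrix $R$ that does not depend on $x$:

- At a cross entry, $R$ is the smaller of the two moduli obtained for $\sigma\sigma'=\pm1$.
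- Between clause row $i$ and the last test column, $R$ is $\Lambda|y_{ik}|$. This is the modulus obtained when the clause is satisfied.
- Every other entry of $W(x)H(x)$ has a modulus independent of $x$, and $R$ is this modulus.

Finally, $X$ is $R^{.p}$ rounded down to a multiple of $\zeta$, where $1/\zeta$ is an integer. For the flat wire only, the link entries of $X$ are instead set to 1.

Call a link entry of a matrix *$\xi$-broken* if it is within $\xi$ of $\sum_l\epsilon_ly_{vl}z_{vl}$ for some $v$ and some signs $\epsilon_l$ that are not all equal.

**Lemma 3 (Broken links).** *Let $B\ge2$ bound the moduli of the wire coordinates and of their inverses. Given $E\ge1$ and $0<\xi\le1$, one can choose $\Lambda,L\le(BE/\xi)^{O(1)}$ with the following property. Suppose that (No) holds, that $\operatorname{rank}T\le r$, and that*
$$\big||T_{ij}|^\kappa-R_{ij}^\kappa\big|\le E$$
*in all test and anchor rows and columns. Then at least $\gamma N$ link entries of $T$ are $\xi$-broken.*

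The proof is in Supplementary S3.

### 5.3. Inapproximability

**Theorem 2.** *Fix a rational $p>0$, a rank $r$ and a constant $c\ge1$. The following approximation factors are NP-hard to achieve, even with $\tau=\frac12$.*

*(a) The factor $2^{(mn)^c}$, for any of the three losses, if $\kappa<2$ and $r\ge8$.*

*(b) The factor $(mn)^c$ on inputs with $\Delta\le(mn)^{O(1)}$, for any of the three losses, if $\kappa<1$ and $r\ge12$.*

*(c) For the KL divergence, any $p$ and $r\ge8$: the factor $c$ on inputs with $\Delta\le(mn)^{O(1)}$, and the factor $(mn)^c$ on general inputs.*

*The exponents in the bounds on $\Delta$ depend on $c$.*

*Proof.* At a rounded entry, $0\le R_{ij}^\kappa-X_{ij}^{\kappa/p}\le\sqrt\zeta$. Together with (4), this gives
$$d(X_{ij},|t|^p)^{1/q}\ge\big||t|^\kappa-R_{ij}^\kappa\big|-\sqrt\zeta, \tag{5}$$
$$d(X_{ij},|t|^p)\le5\big(|t|^\kappa-R_{ij}^\kappa+\sqrt\zeta\big)^q\qquad\text{if }|t|\ge R_{ij}. \tag{6}$$

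*Parts (a) and (b), yes-instances.* Use the exponential wire for (a) and the linear wire for (b). Let $x$ be a satisfying assignment and $T=W(x)H(x)$. Then $|T|\ge R$, with equality outside the cross entries.

At a cross entry of the exponential wire, let $g=M^{|u-v|}\ge M$. Since $\kappa<2$,
$$|T_{ij}|^\kappa-R_{ij}^\kappa\le(g+1/g)^\kappa-(g-1/g)^\kappa\lesssim g^{\kappa-2}\le M^{\kappa-2}.$$
For the linear wire, let $g=|M(u-v)+1|\ge M-1$. Since $\kappa<1$, the difference is at most $(g+1)^\kappa-(g-1)^\kappa\lesssim M^{\kappa-1}$. In both cases, some $M=\zeta^{-O(1)}$ makes it at most $\sqrt\zeta$. By (6),
$$\mathrm{OPT}\le20mn\sqrt\zeta.$$

*Parts (a) and (b), no-instances.* Choose $\Lambda,L$ from Lemma 3 with $E=2$ and $\xi=1$. If $F(T)\le1$, then (5) gives the hypothesis of that lemma, so some link is 1-broken. For these two wires, a sum with unequal signs is either zero or of modulus at least $2M$. The broken entry therefore has $|T_{ij}|\le1$ or $|T_{ij}|\ge5$, while $R_{ij}=2$. For small $\zeta$, (5) yields
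$$\mathrm{OPT}\ge c_0:=\min\Big\{1,\Big(\frac{2^\kappa-1}{2}\Big)^q\Big\}.$$

The gap is $c_0/(20mn\sqrt\zeta)$. For (a), take $\zeta=2^{-(mn)^{O(1)}}$ small enough. Then $B=M^N$, $\Lambda$ and $L$ have polynomially many bits. For (b), take $\zeta=(mn)^{-O(1)}$ small enough. Then $B=MN+1$, $\Lambda$ and $L$ are polynomially bounded.

*Part (c), yes-instances.* Use the flat wire with $\zeta=1/(mn)$ and with $M=(mn)^{O(1)}$ such that $M^p\ge mn$. Consider $W(x)H(x)$ for a satisfying $x$. A cross entry has $X_{ij}=0$ and costs at most $(2/M)^p$. Each of the $6N$ links costs $d(1,(2/M)^p)\le p\log M$. Every other entry costs at most $5\zeta$ by (6). Hence $\mathrm{OPT}=O(N\log N)$, independently of $\Lambda$ and $L$.

*Part (c), no-instances.* For a large integer $J$, choose $\Lambda,L$ from Lemma 3 with $E=NJ+1$ and $\xi=2^{-J}$. If $F(T)\le NJ$, then (5) and Lemma 3 give $\gamma N$ links with $|T_{ij}|\le2^{-J}$. Each of them costs at least $pJ\log2-1$. Hence $\mathrm{OPT}=\Omega(NJ)$.

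The gap is $\Omega(J/\log N)$, and the entries are at most $(N2^J)^{O(1)}$. Taking $J$ to be a large multiple of $\log N$ gives the first claim. Taking $J=\lceil(mn)^{c+1}\rceil$ gives the second.

Finally, multiply $X$ by $1/\zeta$ to obtain an integer matrix. By homogeneity, this multiplies OPT by $1/\zeta$ or $1/\zeta^2$. It preserves the gaps and makes the no-value tend to infinity, so the additive tolerance has no effect. ∎

Theorems 1 and 2 together give the announced dichotomy.

**Corollary 2.** *Assume P ≠ NP, and fix $r\ge8$, a rational $p>0$ and one of the three losses. A polynomial-time $(1+\varepsilon)$-approximation exists for every $\varepsilon>0$ if $p\ge2$ and the loss is Frobenius or $\ell_1$. In every other case, no factor polynomial in $mn$ is achievable in polynomial time.*

## 6. Conclusion

At fixed rank, the search for signs does not prevent a near-optimal solution of CSF in the Frobenius or $\ell_1$ loss. For the modulus model, the complexity depends on the range of the data. The KL divergence halves the effective exponent, and its singularity at zero excludes every constant factor.

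The algorithms establish complexity bounds and are too slow to replace ADMM in practice. We leave open whether the modulus model has a scheme polynomial in $Q$, and whether the hardness results hold at smaller ranks. The ReLU and MinMax models are not treated here.

---

# Supplementary Material

## S1. Sampling: proof of Lemma 1

We use the following uniform convergence bound. A family of functions defined by a fixed semialgebraic formula with real parameters has bounded VC-subgraph dimension [17]. If the functions are bounded by $B$, then the expected supremum of the deviation between the true mean and the mean of $s$ independent samples is $O(B/\sqrt s)$ [18, Theorems 2.6.7 and 2.14.1].

**The sample.** Round $\max(\sigma_i,1/m)$ up to a power of two $\bar\sigma_i\le1$, and let $G=\sum_i\bar\sigma_i\le2(1+\mathfrak S(W))$. Draw $i_1,\dots,i_s$ independently with probabilities $\pi_i=\bar\sigma_i/G$, and set $\omega_k=1/\bar\sigma_{i_k}\in[m]$. For a function $g$ on $[m]$, write
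$$\Sigma g=\sum_ig(i),\qquad Sg=\frac1s\sum_k\frac{g(i_k)}{\pi_{i_k}}=\frac Gs\sum_k\omega_kg(i_k).$$
Then $\mathbb E\,Sg=\Sigma g$. For given $h,h'$, we regard $\psi$ and $\psi^+$ as functions of $i$, evaluated at $(w_i\cdot h,w_i\cdot h')$.

For column $j$, take $h'=h_j$ and define
$$\beta(i)=\varphi_{ij}(w_i\cdot h_j),\qquad g(i)=\varphi_{ij}(w_i\cdot h)-\beta(i).$$
Let $K=2/\eta$, and let $\tilde g$ be $g$ clipped to $[-K\psi,K\psi]$. By (1), $|g-\tilde g|\le\eta\beta$.

**Uniform deviations.** Define
$$Z_0=\sup_{h,h'}\frac{|S\psi-\Sigma\psi|}{\Sigma\psi^+},\qquad Z_j=\sup_h\frac{|S\tilde g-\Sigma\tilde g|}{\Sigma\psi^+}.$$
By the definition of the sensitivities, the summands $\psi(i)/(\pi_i\Sigma\psi^+)$ and $\tilde g(i)/(\pi_i\Sigma\psi^+)$ are bounded by $KG$. They are fixed semialgebraic functions of $(w_i,X_{ij},\pi_i)$ and of the parameters $(h,h',K,\Sigma\psi^+)$. Hence $\mathbb EZ_j=O(KG/\sqrt s)$ for $j=0,\dots,n$.

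Changing $i_1$ changes $Z_j$ by at most $2KG/s$. For $C$ large enough, we therefore have
$$\mathbb E[Z_j\mid i_1]\le\eta/100\qquad(j=0,\dots,n). \tag{S1}$$
By the symmetry of the sample, for $j\ge1$,
$$\mathbb E[Z_j\,S\beta]=\sum_i\beta(i)\,\mathbb E[Z_j\mid i_1=i]\le\frac{\eta}{100}\Sigma\beta. \tag{S2}$$
This bound is what avoids a union bound over the columns.

**Excess loss of a column.** Suppose that $Z_0\le1/16$, and let $h=\hat h_j$. Since $G\le s$, the hypothesis of the lemma gives $Sg\le\xi$. By (1), $S\psi\le4S\beta+2\xi$. By (2) and (1),
$$\Sigma\psi^+\le12\Sigma\beta+8\Sigma\psi\le12\Sigma\beta+8S\psi+\tfrac12\Sigma\psi^+.$$
Hence $\Sigma\psi^+\le24\Sigma\beta+64S\beta+32\xi$. It follows that
$$\Sigma g\le Sg+\eta(S\beta+\Sigma\beta)+Z_j\Sigma\psi^+\le Y_j+(1+32Z_j)\xi,$$
where
$$Y_j=\eta(S\beta+\Sigma\beta)+Z_j(24\Sigma\beta+64S\beta).$$
The variable $Y_j$ is nonnegative and depends neither on $\hat H$ nor on $\xi$. Moreover, $1+32Z_j\le1+64KG\le s$.

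By (S1) and (S2), $\mathbb E\sum_jY_j\le3\eta F(WH)$. By Markov's inequality, $\sum_jY_j\le6\eta F(WH)$ with probability at least $\frac12$, and $Z_0\le1/16$ with probability at least $0.84$. Some sample satisfies both conditions. Summing over $j$ proves the lemma. ∎

## S2. Total sensitivity: proof of Lemma 2

**A large total gives a dominant diagonal.** This step is similar in spirit to the bounds on disagreement coefficients by star numbers in [19].

Fix an integer $N$, and suppose that $\mathfrak S=\mathfrak S(W)>0$. For each row with $\sigma_i>0$, choose a pair $(h,h')$ that attains at least half of $\sigma_i$. Draw $N$ rows $i_1,\dots,i_N$ independently with probabilities $\sigma_i/\mathfrak S$. Let $(h_l,h'_l)$ be the pair chosen for $i_l$, and let $c_l=1/\Sigma\psi^+$ for this pair. A subscript $kl$ denotes evaluation at $(t,t')=(w_{i_k}\cdot h_l,\,w_{i_k}\cdot h'_l)$.

We have $c_k\psi_{kk}\ge\sigma_{i_k}/2>0$. For $k\ne l$, we also have
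$$\mathbb E\big[c_l\psi^+_{kl}/\sigma_{i_k}\mid i_l\big]\le1/\mathfrak S.$$
Summing over all $k\ne l$ shows that some outcome satisfies
$$c_l\psi^+_{kl}\le\delta\,c_k\psi_{kk}\quad\text{for all }k\ne l,\qquad\delta=2N^2/\mathfrak S. \tag{S3}$$

**A dominant diagonal forces a large rank.** Let $\Phi=|P(a,b)|^e$, where $P$ is a fixed polynomial and $e>0$. Say that $\Phi$ *fits* a set $I\subseteq[N]$ if, for all distinct $k,l\in I$,
$$\psi_{kk}\lesssim\Phi_{kk}\qquad\text{and}\qquad\Phi_{kl}\lesssim\psi^+_{kl}.$$
Each column of the matrix $(P(a_{kl},b_{kl}))_{k,l\in I}$ is a polynomial of bounded degree in $w_{i_k}$. Its rank is therefore at most a constant $D$.

Multiply column $l$ by $c_l^{1/e}$. By (S3), each off-diagonal entry is now at most $O(\delta^{1/e})$ times the nonzero diagonal entry of its row, in modulus. If $\delta$ is below a suitable constant, every principal submatrix of order $D+1$ would be strictly diagonally dominant, and hence invertible. We conclude:
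$$\text{for small enough }\delta,\text{ a set fitted by }\Phi\text{ has size }O(1). \tag{S4}$$
The constants in (S4) do not depend on $N$.

**Proof of (i).** Let $\Phi=\big(a^2b^2(a^2+b^2)^{p-2}\big)^{q/2}$. Since $p-2$ is a nonnegative rational, $\Phi$ is a positive power of a polynomial. By (3), it fits $[N]$. Choose $N$ above the bound in (S4). Then $\delta$ cannot be small, which means that $\mathfrak S=O(1)$.

**Proof of (ii).** By scaling, assume that $x_0=1$. Give each off-diagonal position one of three types: noncentral, central with $|a|\le|b|$ (type A), or central with $|b|<|a|$ (type B). Colour each pair $k<l$ by the types of $kl$ and $lk$, which gives nine colours. We show that, for small $\delta$, every monochromatic set $I$ has size $O(1)$.

If type B does not occur in $I$, take
$$\Phi=\big(a^2(a^2+b^2)^{p-1}\big)^{q/2}\asymp(|a|\mu^{p-1})^q.$$
By (3), $\psi\lesssim\Phi\lesssim\mu^{pq}$ everywhere, and $\Phi\asymp\psi$ at positions of type A. So $\Phi$ fits $I$, and (S4) applies. The case where type A does not occur is symmetric.

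If both types occur, then all off-diagonal positions in $I$ are central, so they satisfy $\frac12\le\mu_{kl}\le2\Gamma$. Let $I_0=\{k\in I:\mu_{kk}\le\frac14\}$. For $k\in I_0$, consider the vector $(t_{kl},t'_{kl})_{l\in I_0}$. These vectors lie in a subspace of dimension at most $r$ and have maximum norm at most $2\Gamma$. They are $\frac14$-separated in that norm, as one sees from the coordinates $l=k$. A volume comparison gives $|I_0|\le(1+16\Gamma)^r$.

On $I\setminus I_0$, we have $\mu_{kk}>\frac14$ and $\mu_{kl}\le2\Gamma$ for $k\ne l$. Since $p<2$, (3) shows that $\Phi=|ab|^q$ fits this set. Thus $|I|=O(1)$ in this case as well.

By Ramsey's theorem, some constant $N$ forces a monochromatic set larger than this bound. Hence $\delta$ cannot be small, and $\mathfrak S=O(1)$.

**Proof of (iii).** We first show that every nonempty finite family $\mathcal P$ of integer vectors of norm at most $U$ has a nonempty subfamily $\mathcal C$ of size $O(\log^rU)$ with the following property. For all $w\in\mathcal P$ and $u,v\in\mathbb R^r$, some $z\in\mathcal C$ satisfies
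$$|z\cdot u|\ge3^{-r}|w\cdot u|\qquad\text{and}\qquad|z\cdot v|\ge3^{-r}|w\cdot v|. \tag{S5}$$

We build a tree. Each node carries independent vectors $z_1,\dots,z_k$ and a subfamily $\mathcal P'$. The root has $k=0$ and $\mathcal P'=\mathcal P$. At a node, let $V_k=\operatorname{span}(z_1,\dots,z_k)$, and split $\mathcal P'\setminus V_k$ into dyadic classes according to the distance to $V_k$. A nonzero distance is a ratio of square roots of integer Gram determinants, so it lies in $[U^{-r},U]$. There are thus $O(\log U)$ classes.

In each class, choose a maximum-volume basis of its span. By Cramer's rule, each member of the class is a combination of this basis with coefficients in $[-1,1]$. Each basis vector $z$ gives a child, which carries $z_1,\dots,z_k,z$ and that class. The depth is at most $r$, so the tree has $O(\log^rU)$ nodes. Let $\mathcal C$ contain all the chosen vectors, together with one arbitrary member of $\mathcal P$.

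Property (S5) is trivial for $w=0$. Otherwise, descend from the root as long as $w\notin V_k$. At each step, take the class of $w$ and a basis vector $z$ with $|z\cdot u|\ge|w\cdot u|/r$. The descent ends with $w=\sum_{j\le k}\alpha_jz_j$.

The vectors $w,z_j,\dots,z_k$ all belong to the $j$th chosen class. Their distances to $V_{j-1}$ are therefore at most twice that of $z_j$. Projecting onto $V_{j-1}^\perp$ gives
$$|\alpha_j|\le2\Big(1+\sum_{l>j}|\alpha_l|\Big),\qquad\text{and hence}\qquad\sum_j|\alpha_j|\le3^r.$$
So some $z_j$ satisfies the second inequality of (S5). All of them satisfy the first.

Now remove such a subfamily from the rows of $W$, and repeat until no row is left. Apply (S5) with $u=h-h'$ and $v=h+h'$. The middle expression in (3) is monotone and homogeneous. Hence, if $w_i$ lies in the $k$th layer, each of the first $k$ layers contains a row $l$ with $\psi(l)\gtrsim\psi(i)$. This gives $\sigma_i=O(1/k)$. Summing over at most $m$ layers, each of size $O(\log^rU)$, proves (iii). ∎

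## S3. Broken links: proof of Lemma 3

Let $\nu=\min(\kappa,1)$. In the test and anchor rows and columns, the hypothesis implies
$$\big||T_{ij}|-R_{ij}\big|\le E_1(1+R_{ij})^{1-\nu},\qquad E_1=(2E)^{O(1)}. \tag{S6}$$
For $\kappa\ge1$, this follows from $|s-t|^\kappa\le|s^\kappa-t^\kappa|$ for $s,t\ge0$. For $\kappa<1$, the mean value theorem bounds the left-hand side by $(E/\kappa)(R_{ij}^\kappa+E)^{1/\kappa-1}$. Since $\nu>0$, we can choose $\Lambda=(BE)^{O(1)}$ such that
$$1+E_1(1+2\Lambda B)^{1-\nu}<2\Lambda/B. \tag{S7}$$

**The anchors fix the magnitudes.** A *signed copy* of a vector is obtained by multiplying each coordinate by a sign. Let the subscript 0 denote the anchor rows or columns, and set $\delta=2E_1\Lambda BL^{-\nu}$.

By (S6), $T_{00}/L^2$ is entrywise within $\delta$ of a diagonal sign matrix. For non-anchor $i$ and $j$, the vectors $T_{i0}/L$ and $T_{0j}/L$ are entrywise within $\delta$ of signed copies of the corresponding vectors of Section 5.2.

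For small $\delta$, the block $T_{00}$ is invertible. Since $\operatorname{rank}T\le r$,
$$T_{ij}=T_{i0}T_{00}^{-1}T_{0j}=\tilde w_i\cdot\tilde h_j+O(\delta\Lambda^2B^2),$$
where $\tilde w_i$ and $\tilde h_j$ are signed copies that depend only on $i$ and on $j$, respectively. The diagonal sign matrix is absorbed into $\tilde h_j$. Choose $L=(BE/\xi)^{O(1)}$ so that the error is at most $\xi$.

**The tests hold exactly.** Consider an entry between a test row and an occurrence column, or between a clause row and a test column. As the signs vary, $|\tilde w_i\cdot\tilde h_j|$ takes at most two values. They differ by at least $2\Lambda/B$, and one of them is $R_{ij}\le2\Lambda B$. By (S6) and (S7), we must have $|\tilde w_i\cdot\tilde h_j|=R_{ij}$.

**Decoding an assignment.** In a block that contains a wire vector, measure the signs relative to $y_v$ or $z_v$. Call the product of the first and last signs the *bit* of the block. Let $x_v$ be the bit of variable row $v$.

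For nonzero reals $y,z$ and signs $s,s',\lambda$, the equality $|sy+s'z|=|y+\lambda z|$ holds exactly when $ss'=\lambda$. Apply this to the two test rows for block $c$. In every column $(i,c)$, we obtain
$$(\text{bit of block }c)=\theta_c\,\lambda_{ic}\,(\text{bit of block }0), \tag{S8}$$
where $\theta_c$ is the product of the four signs in these two test rows.

In the same way, the first two test columns force the first sign of block $c$ in clause row $i$ to have the form $\theta'_cs_i$. Here $\theta'_c$ does not depend on $i$, and $s_i$ does not depend on $c$. Let $\theta''_c$ be the signs of the last test column. That test says that the three numbers
$$\theta'_c\theta''_c\,(\text{bit of block }c\text{ in clause row }i),\qquad c=1,2,3, \tag{S9}$$
are not all equal.

At a link, $\tilde w_i\cdot\tilde h_j=\sum_l\epsilon_ly_{vl}z_{vl}$, where $\epsilon_l$ is the product of the row sign and the column sign at coordinate $l$. If the link is not $\xi$-broken, all the $\epsilon_l$ are equal, so its two blocks have the same bit.

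Suppose that none of the six links in the columns of clause $i$ is $\xi$-broken. By (S8) and (S9), the numbers $\Theta_c\lambda_{ic}x_{v(i,c)}$ are then not all equal, where $\Theta_c=\theta_c\theta'_c\theta''_c$. By (No), this fails for at least $\gamma N$ clauses. Different clauses have disjoint sets of links, so at least $\gamma N$ links are $\xi$-broken. ∎
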